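# Federated Learning under Non-Static Client Unavailability: The Price of a Moving Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case over federations, an adversary that silences clients adaptively is no stronger, up to constants, than one that never changes its dropout rule. We ask whether this remains true on a given federation. Our benchmark is the *static radius* $r$, the largest displacement of the optimum that a fixed rule can cause. Suppose that the local objectives on $\mathbb R^d$ have condition number $\kappa$ and that $f=\epsilon M$ of the $M$ clients are silenced per round. We show that the worst-case error of FedAvg and FedProx is $\Theta(\sqrt\kappa\,r)$, even when $f=1$. A simple server with memory achieves $O((1+\sqrt{\epsilon\kappa})r)$ in $O(\kappa/\epsilon)$ rounds. Among algorithms that broadcast one model per round, this is optimal up to polylogarithmic factors in the horizon $T$ whenever $\min\{f,d\}\gtrsim\log T$. The adversary's advantage can nevertheless be removed, and doing so takes $\kappa^{\Theta(\min\{f,d\})}$ rounds. Both sides of the last result rest on a connection between client dropouts and Brouwer fixed points.

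## 1 Introduction

A federated server cannot count on hearing from every client it calls. Su, Xiang, Xu and Yang [1] model this with an adversary that observes the training process and silences an $\epsilon$ fraction of the sampled clients in each round. For $\mu$-strongly convex objectives with heterogeneity $G$ and noise level $\sigma$, they prove that variants of FedAvg and FedProx reach squared error $O(\epsilon(G^2+\sigma^2)/\mu^2)$. Their matching lower bound applies the same dropout rule in every round. In the minimax sense, the freedom to change the rule is therefore worth only a constant.

This comparison is made on the most fragile federation. On many others, the optimum barely moves when an $\epsilon$ fraction of the data is removed, although $G$ is large. This happens, for instance, when the clients disagree only in directions of high curvature. *If no fixed dropout rule can move the optimum by more than $r$, how far can a moving adversary push the learned model?*

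**Theorem 1.1 (Informal).** Suppose that all clients are called, gradients are exact, and $f=\epsilon M\le M/2$. Consider the worst-case ratio of the estimation error to $r$.

- For FedAvg and FedProx, the ratio is $\Theta(\sqrt\kappa)$.
- For the best $T$-round broadcast algorithm, with $4\kappa/\epsilon\le T\le 2^{c_0\min\{f,d\}}$ and $c_0$ a universal constant,
$$\frac{1+\sqrt{\epsilon\kappa}}{\operatorname{polylog}T}\ \le\ \text{ratio}\ \le\ 7+6\sqrt{\epsilon\kappa}.$$
- For fixed $M$, $f\ge2$ and $d\ge4$, reaching any constant ratio above one takes $\kappa^{\Theta(\min\{f,d\})}$ rounds as $\kappa\to\infty$.

Some comments are in order.

- The upper bounds are stated in Section 4. The bound for FedAvg and FedProx has the explicit factor $(\kappa+1)/(2\sqrt\kappa)$ and also covers client sampling and noisy gradients.
- The lower bounds are stated in Section 6. Against FedAvg, it suffices to alternate between two clients on a schedule fixed in advance.
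- The exponent in the last item is capped by the *number* of dropouts. For constant $f$, polynomially many rounds neutralize a moving adversary in every dimension.

## 2 Related work

### 2.1 Time-varying unavailability and Byzantine faults

MIFA [2] substitutes stored gradients for missing ones, as our algorithm with memory does. Xiang et al. [3] study the bias of FedAvg under non-stationary random availability, and Dorfman et al. [4] study Byzantine workers whose identities change. The guarantees in these works, like the tight Byzantine error bounds of [5], are stated through gradient dissimilarity, noise or delays. They do not compare static and moving adversaries on a fixed instance.

### 2.2 Instance-wise guarantees and fixed points

The closest work is that of Liu, Gupta and Vaidya [6]. They assume that deleting any $f$ agents moves the minimizer by at most $r_0$. Under a smallness condition on $\epsilon\kappa$, they bound the error of gradient descent with stragglers by $r_0$ times a factor at least linear in $\kappa$. Theorem 4.1 improves this factor to $(\kappa+1)/(2\sqrt\kappa)$ and removes the condition. We know of no earlier lower bound for this ratio, or trade-off between the ratio and the number of rounds.

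We borrow several tools. Viewing a stale gradient as an inexact oracle is due to Devolder, Glineur and Nesterov [7], and optimization over a moving ball is studied in [8]. Appendix A.2 combines interpolation, a fixed point and a perceptron update, as in deterministic calibration [9]. Query lower bounds for fixed points originate in [10], and we use the randomized versions [11, 12]. Topological obstructions caused by silent processes are classical in distributed computing [13].

## 3 System model

We use the model of [1] with equal weights. The objective is $F=\frac1M\sum_iF_i$ on $\mathbb R^d$, with minimizer $\theta^*$. In round $t$, the server samples a uniformly random set $\tilde{\mathcal S}_t$ of $K$ clients. Fresh data, independent of $\tilde{\mathcal S}_t$ and of the past and identically distributed across rounds, give each client a loss $\ell_{i,t}$ with mean $F_i$. Having seen all of this, the adversary chooses the responding set $\mathcal S_t\subseteq\tilde{\mathcal S}_t$ subject to
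$$|\tilde{\mathcal S}_t\setminus\mathcal S_t|\le f=\epsilon K,$$
where $1\le f<K$ is an integer.

**Assumption 3.1.** Every $\ell_{i,t}$ is $\mu$-strongly convex and $L$-smooth, and $\frac1M\sum_i\mathbb E\|\nabla\ell_{i,t}(\theta^*)\|^2\le G^2+\sigma^2$. We write $\kappa=L/\mu$.

The moment bound follows from the dissimilarity and noise conditions of [1], for any value of their parameter $B$. Strong convexity of the local losses is more than their upper bound requires, but it holds in their lower bound.

**Static client unavailability.** A *rule* $\pi$ is a randomized map from the current sampled set and data to an admissible responding set $\mathcal S$. A *static* adversary uses the same rule in every round. This includes fixed sets, i.i.d. dropouts and data-dependent dropouts. Define
$$F_\pi=\frac{\mathbb E\sum_{i\in\mathcal S}\ell_{i,t}}{\mathbb E|\mathcal S|},\qquad \theta_\pi=\arg\min F_\pi,\qquad r=\sup_\pi\|\theta_\pi-\theta^*\|.$$
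Each $F_\pi$ is $\mu$-strongly convex and $L$-smooth. We call $r$ the *static radius*.

**Broadcast algorithms.** When comparing arbitrary algorithms, we take $K=M$, $\ell_{i,t}=F_i$ and $f\le M/2$. In each round, a *broadcast algorithm* announces one point $x$ and receives $(i,\nabla F_i(x))$ for all $i\in\mathcal S_t$. It may be randomized, and its computation is unrestricted.

In this setting a rule matters only through its response probabilities. These range over
$$\mathcal Q=\Big\{q\in[0,1]^M:\sum_iq_i\ge M-f\Big\}.$$
We write $F_q=\sum_iq_iF_i/\sum_iq_i$ and $\theta_q=\arg\min F_q$.

A warm start is cheap. Let $H$ be the average objective of the responders and let $x'=x-\nabla H(x)/L$. Strong convexity and $\|\nabla H\|^2\le2L(H-\min H)$ give
$$\|x'-\theta^*\|^2\le(1-\kappa^{-1})\|x-\theta^*\|^2+\tfrac2L\big(H(\theta^*)-\min H\big).$$
The last term is at most $r^2$. So an initial distance $R_0$ is reduced to $2\sqrt\kappa\,r$ in $O(\kappa\log(2+R_0/r))$ rounds.

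Accordingly, consider all instances with static radius at most $r$ and $\|\theta^*\|\le2\sqrt\kappa\,r$, where $r,\mu,L,f$ are known. Let $T^*(\rho)$ be the least number of rounds in which a broadcast algorithm guarantees
$$\mathbb P\big(\|\hat\theta-\theta^*\|\le\rho r\big)\ge\tfrac34$$
on every such instance and against every adversary. By rescaling, $T^*(\rho)$ depends only on $\rho,\kappa,M,f,d$.

## 4 Algorithms and convergence guarantees

### 4.1 FedAvg and FedProx

In the variants of [1], client $i$ starts from $\theta_t$ and computes $\theta_{i,t+1}$. FedAvg takes $s$ gradient steps of size $\eta_t$ on $\ell_{i,t}$. FedProx takes one proximal step of size $\eta_t$, and then $s=1$. For a fixed $\beta\ge1$, the server sets
$$\theta_{t+1}=\theta_t+\frac\beta M\sum_{i\in\mathcal S_t}(\theta_{i,t+1}-\theta_t).$$
We assume deterministic learning rates with $\eta_t\le1/(sL)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Let
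$$\bar r=\frac1\mu\sqrt{\frac{\epsilon}{1-\epsilon}(G^2+\sigma^2)}.$$

**Theorem 4.1.** Under Assumption 3.1, $r\le\bar r$. Against a static adversary with rule $\pi$, we have $\mathbb E\|\theta_t-\theta_\pi\|^2\to0$. Against any adversary,
$$\mathbb E\big(\|\theta_t-\theta^*\|-R\big)_+^2\to0,\qquad R=\min\Big\{\frac{\kappa+1}{2\sqrt\kappa}\,r,\ \sqrt{2r\bar r}\Big\}.$$
If $K=M$ and gradients are exact, the last statement also holds with $r$ replaced by the smaller radius obtained from deterministic dropout sets alone.

Thus $r$ is exactly what a static adversary can force. A moving adversary can force at most about the geometric mean of $r$ and the worst-case floor $\bar r$ of [1].

### 4.2 Servers with memory

The following *anchored algorithm* keeps a center $c$, initially $0$, and runs $\lceil4\kappa/3\rceil$ stages. Each stage has $N=\lceil1/\epsilon\rceil$ rounds and takes place in the ball $\mathbb B$ of radius $3r$ around $c$.

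1. Broadcast $x_0=c$. Record the responding set $\mathcal S$ and its gradients.
2. For $t=0,\dots,N-1$, let $g_t$ be the average over $\mathcal S$ of the gradients at the broadcast point $x_t$, with the stored $\nabla F_i(c)$ substituted for each missing reply. Set $x_{t+1}=\Pi_{\mathbb B}(x_t-g_t/L)$.
3. Let $\bar g=\frac1N\sum_tg_t$. Move the center to $c'=c-3r\,\bar g/\|\bar g\|$, or keep it if $\bar g=0$.

**Theorem 4.2.** Against any adversary, the final center lies within $(7+6\sqrt{\epsilon\kappa})\,r$ of $\theta^*$. Hence $T^*(7+6\sqrt{\epsilon\kappa})\le4\kappa/\epsilon$.

With more rounds, the ratio can be brought arbitrarily close to one.

**Theorem 4.3.** There is a universal constant $C$ such that, for every $\xi>0$,
$$T^*(1+\xi)\le\min\left\{2\kappa\Big(1+\frac{12\sqrt\kappa}{\xi}\Big)^{d},\ \Big(\frac{M\kappa}{\xi\wedge1}\Big)^{Cf}\right\}.$$
Both bounds are attained by deterministic algorithms.

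The proof is deferred to Appendix A.

**Remark 4.4 (Unknown radius).** A standard halving argument removes the need to know $r$. Suppose $\|\theta^*\|\le R_0$, and put $r_j=2^{-j}R_0$ and $\hat\theta_0=0$. From $\hat\theta_{j-1}$, run the warm start and one of the algorithms above, of ratio $\rho$, with the guess $r_j$. Let $\hat\theta_j$ be the projection of the output onto the ball of radius $2\rho r_j$ around $\hat\theta_{j-1}$. While $r_j\ge r$, this ball contains $\theta^*$ and the error is at most $\rho r_j$. Later movements sum geometrically, so the error is always at most $\rho\max\{r_j,6r\}$.

## 5 Proofs of the main convergence guarantees

### 5.1 Key challenges

Each round contracts the model toward some $\theta_\pi$ within distance $r$ of $\theta^*$, but the target keeps changing. The triangle inequality alone gives an error of order $\kappa r$. To do better, we show that every $\nabla F_\pi$ points outward on a much smaller sphere. To improve on FedAvg, we hold the target fixed for a whole stage and then take a step long enough to outweigh its distance from $\theta^*$.

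### 5.2 Selection bias: proof of Theorem 4.1

Translate so that $\theta^*=0$. Fix a rule $\pi$ and let $I$ be a uniform member of the sampled set. Put $X=\nabla\ell_{I,t}(0)$, $A=\mathbf 1\{I\in\mathcal S\}$ and $m_\pi=\mathbb EA\ge1-\epsilon$. Since $\mathbb EX=0$,
$$m_\pi\|\nabla F_\pi(0)\|=\|\mathbb E[(A-m_\pi)X]\|\le\sqrt{m_\pi(1-m_\pi)(G^2+\sigma^2)}.$$
Hence $\|\nabla F_\pi(0)\|\le\mu\bar r$, and $r\le\bar r$ by strong convexity.

**Lemma 5.1.** If $\|x\|\ge R$, then $\langle\nabla F_\pi(x),x\rangle\ge\frac\mu2(\|x\|^2-R^2)$ for every rule $\pi$.

*Proof.* The map $\nabla F_\pi-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz. With $a=\|x-\theta_\pi\|$, this gives
$$\begin{aligned}\langle\nabla F_\pi(x),x\rangle&\ge\frac{L+\mu}4\big(\|x\|^2+a^2-r^2\big)-\frac{L-\mu}2a\|x\|\\&\ge\frac{L\mu}{L+\mu}\Big(\|x\|^2-\frac{(\kappa+1)^2}{4\kappa}r^2\Big),\end{aligned}$$
where the second step minimizes over $a$. Strong convexity also gives
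$$\langle\nabla F_\pi(x),x\rangle\ge\frac\mu2\|x\|^2+F_\pi(\theta_\pi)-F_\pi(0)\ge\frac\mu2\big(\|x\|^2-2r\bar r\big).$$
Use the inequality corresponding to the minimum that defines $R$, and note that $L\mu/(L+\mu)\ge\mu/2$. ∎

By [1, Lemma 5.1 and its FedProx analogue in Appendix B],
$$\|\theta_{i,t+1}-\theta_t+s\eta_t\nabla\ell_{i,t}(\theta_t)\|\le s^2\eta_t^2L\|\nabla\ell_{i,t}(\theta_t)\|.$$
With $h_t=\beta s\eta_tK/M$, it follows that
$$\theta_{t+1}=\theta_t-\frac{h_t}K\sum_{i\in\mathcal S_t}\nabla\ell_{i,t}(\theta_t)+e_t,\qquad\|e_t\|\le C'h_t^2\sum_{i\in\tilde{\mathcal S}_t}\|\nabla\ell_{i,t}(\theta_t)\|.\tag{1}$$
Here $C'$ denotes constants that may depend on the instance and the algorithm, but not on $t$.

Conditionally on the past, any adversary acts as some rule $\pi_t$. The gradient term in (1) then has conditional mean $-h_tm_{\pi_t}\nabla F_{\pi_t}(\theta_t)$.

Let $V(x)=(\|x\|-R)_+^2$. This function is $2$-smooth, and Lemma 5.1 gives $\langle\nabla V,\nabla F_\pi\rangle\ge\mu V$. The conditional second moments of the gradients in (1) are at most $C'(1+V(\theta_t))$. Therefore
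$$\mathbb EV(\theta_{t+1})\le\big(1-(1-\epsilon)\mu h_t+C'h_t^2\big)\mathbb EV(\theta_t)+C'h_t^2.$$
Since $h_t\to0$ and $\sum_th_t=\infty$, we get $\mathbb EV(\theta_t)\to0$.

For a static adversary, repeat the argument with $V(x)=\|x-\theta_\pi\|^2$. When $K=M$ and gradients are exact, argue pathwise, taking $\pi_t$ to be the rule that always returns the realized set $\mathcal S_t$. ∎

### 5.3 Stale gradients: proof of Theorem 4.2

Here and in Appendix A we rescale so that $r=L=1$ and $\mu=1/\kappa$. Call a move from $c$ to $c'$ *productive* if $\|c'-c\|=3$ and $\langle c-c',c'-\theta_q\rangle\ge0$ for some $q\in\mathcal Q$.

**Lemma 5.2.** Suppose each stage either makes a productive move or ends within $\rho$ of $\theta^*$. Then after $\lceil4\kappa/3\rceil\le2\kappa$ stages, the center is within $\rho$ of $\theta^*$.

*Proof.* For a productive move, $\langle c-c',c'-\theta^*\rangle\ge-3\|\theta_q-\theta^*\|\ge-3$. Thus
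$$\|c-\theta^*\|^2\ge\|c'-\theta^*\|^2+9-6.$$
The squared distances $D_k$ of the successive centers from $\theta^*$ therefore satisfy $D_{k+1}\le\max\{\rho^2,D_k-3\}$, and $D_0\le4\kappa$. ∎

Fix a stage of the anchored algorithm. Let $H$ be the average of the $F_i$ over $\mathcal S$, and let $\theta_H$ be its minimizer. Let $A_t$ be the average of the tangent planes whose slopes were used in $g_t$. Then $A_t$ has slope $g_t$, and $A_t\le H$ everywhere.

At most a fraction $f/(M-f)\le2\epsilon$ of these planes is taken at $c$ rather than at $x_t$. Each such plane has error at most $9/2$ on $\mathbb B$. Hence, for $y\in\mathbb B$,
$$H(y)\le A_t(y)+\tfrac12\|y-x_t\|^2+9\epsilon.$$
The point $x_{t+1}$ minimizes the $1$-strongly convex right-hand side over $\mathbb B$, so
$$H(x_{t+1})\le A_t(y)+\tfrac12\|y-x_t\|^2-\tfrac12\|y-x_{t+1}\|^2+9\epsilon.$$
Take $y=c'$, use $A_t(c')\le H(\theta_H)+\langle g_t,c'-\theta_H\rangle$, and average over $t$. This yields
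$$\langle\bar g,c'-\theta_H\rangle\ge\frac\mu2\operatorname{dist}(\theta_H,\mathbb B)^2-9\epsilon-\frac9{2N}\ge\frac\mu2\big(\operatorname{dist}(\theta_H,\mathbb B)^2-27\epsilon\kappa\big).$$
If the last expression is positive, then $\bar g\ne0$ and the move is productive. Otherwise $\|c'-\theta^*\|\le6+\sqrt{27\epsilon\kappa}+1$. Lemma 5.2 completes the proof. ∎

## 6 Minimax lower bounds

No algorithm has ratio below one, by the two-point argument of [1]. Give $M-f$ clients the objective $\frac L2\|\theta\|^2$, give the others $\frac L2\|\theta\mp(r/\epsilon)e_1\|^2$, and silence the latter. The two instances are indistinguishable, have static radius $r$, and have minimizers $\pm re_1$.

The next result shows that the factor in Theorem 4.1 is tight up to a universal constant, for every dropout fraction.

**Theorem 6.1.** Let $K=M$, $1\le f<M$, $d\ge3$ and $\kappa\ge5$. There is a noiseless instance with $r>0$, whose local objectives differ only by linear terms, with the following property. For FedAvg or FedProx with any parameters allowed in Section 4.1, some dropout schedule fixed in advance gives
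$$\limsup_{t\to\infty}\|\theta_t-\theta^*\|\ge c_1\sqrt\kappa\,r,$$
where $c_1>0$ is universal.

For general broadcast algorithms, we reduce from fixed-point computation. Suppose $\Gamma:[0,1]^n\to[0,1]^n$ is $2$-Lipschitz in $\ell_\infty$ and is accessed through its values. Let $Q(n,\delta)$ be the number of queries a randomized algorithm needs, in the worst case, to find with probability at least $1/2$ a point with $\|\Gamma(x)-x\|_\infty\le\delta$. We use two published bounds.

- **Chen and Teng [11].** For fixed $n\ge2$, $Q(n,\delta)=\Omega(\delta^{-(n-1)})$ as $\delta\to0$.
- **Babichenko [12].** For a universal $\delta_0\in(0,1)$, $Q(n,\delta_0)\ge2^{\Omega(n)}$ as $n\to\infty$.

The constants $2$ and $1/2$ are only normalizations. A $\lambda$-Lipschitz map can be replaced by $x+(\Gamma(x)-x)/(\lambda+1)$. Solutions can be verified, so repetition boosts the success probability.

**Theorem 6.2.** There is a universal constant $C$ such that, for $2\le n\le\min\{f,d-2\}$ and $\delta\in(0,1]$,
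$$1\le\rho\le\frac{\delta\sqrt{\epsilon\kappa}}{n^{C}}\quad\Longrightarrow\quad T^*(\rho)\ge Q(n,\delta).$$

**Corollary 6.3.**

1. For a universal $C$, if $T\ge2$ and $\min\{f,d\}\ge C\log T$, then every $T$-round broadcast algorithm has ratio at least $\sqrt{\epsilon\kappa}/(C\log T)^C$.
2. Fix $M$, $f\ge2$ and $d\ge4$. For $\rho\ge1$ and $\sqrt\kappa/\rho\to\infty$,
$$T^*(\rho)=\Omega\Big((\sqrt\kappa/\rho)^{\min\{f,d-2\}-1}\Big).$$

*Proof.* For the first claim, take $\delta=\delta_0$ and $n$ of order $\log T$, large enough that $Q(n,\delta_0)>T$. For the second, take $n=\min\{f,d-2\}$ and $\delta=n^C\rho/\sqrt{\epsilon\kappa}$. ∎

Together with Section 4, these results prove Theorem 1.1. When $f\ge d-2\ge2$, they determine the exponent up to an additive constant:
$$\kappa^{(d-3)/2}\lesssim T^*(2)\lesssim\kappa^{(d+2)/2}.$$

### 6.1 Proof sketch and scope of the lower bounds

Both constructions have high-curvature coordinates $y$ and one low-curvature coordinate $z$. Static rules move only $y$. Convexity permits a mixed second derivative of order $\sqrt{L\mu}$, through which a displacement $r$ in $y$ can produce a displacement of order $\sqrt\kappa\,r$ in $z$.

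In Theorem 6.1, switching drives $y$ off the set of static optima, and every such excursion pushes $z$ in the same direction. In Theorem 6.2, the sign of the optimal $z$ is visible near a broadcast point only to the clients silenced there. The exceptions are points that encode an approximate fixed point of $\Gamma$. The full proofs are in Appendix B.

**Remark 6.4 (What remains open).** Theorem 6.2 still holds if the responders reveal their values and all derivatives at the broadcast point. It does not cover protocols that send different points to different clients, or that let clients explore far from the broadcast point. Some restriction is necessary, since one round suffices if clients may upload their entire objectives. We also leave open the polylogarithmic gap in Theorem 1.1 and the constant in the exponent when $f\ll d$.

## Appendix A Proof of Theorem 4.3

Recall that $r=L=1$. If $H$ is convex and $1$-smooth and $\|v-x\|\le\delta$, then for all $y$,
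$$\langle\nabla H(v),x-y\rangle\ge H(x)-H(y)-\delta^2/2.\tag{2}$$
Indeed, the tangent plane at $v$ lies below $H$ at $y$ and is within $\delta^2/2$ of $H$ at $x$.

### A.1 Low dimension

Let $\delta=\xi/\sqrt\kappa$. In a stage with center $c$, broadcast every point of a $\delta/2$-net of the ball $\mathbb B$ of radius $3$ around $c$. This takes at most $(1+12/\delta)^d$ rounds. At each net point $v$, keep exactly $M-f$ replies, and let $H_v$ be the average of the corresponding objectives.

For $x\in\mathbb B$, take weights $\lambda_v(x)\propto(\delta-\|x-v\|)_+$ summing to one, and set $g(x)=\sum_v\lambda_v(x)\nabla H_v(v)$. The field $g$ is continuous and known to the server. By Brouwer's theorem, there is a point $c'=\Pi_{\mathbb B}(c'-g(c'))$, which becomes the next center. Either $g(c')=0$, or $\|c'-c\|=3$ and $g(c')$ is a positive multiple of $c-c'$.

The function $\sum_v\lambda_v(c')H_v$ equals $F_q$ for some $q\in\mathcal Q$. Averaging (2) gives
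$$\langle g(c'),c'-\theta_q\rangle\ge\frac\mu2\big(\|c'-\theta_q\|^2-\xi^2\big).$$
So either the move is productive or $\|c'-\theta^*\|\le1+\xi$. Lemma 5.2 gives the first bound.

### A.2 Few dropouts

Assume $\xi\le1$. We now search over dropout patterns instead of models. Let
$$U=\{u\in[0,1]^M:|\operatorname{supp}u|\le f\},\qquad U_N=U\cap(\mathbb Z/N)^M.$$
Then $|U_N|\le(MN+1)^f$, and every point of $U$ is within $\ell_1$-distance $f/N$ of $U_N$.

**Lemma A.1.** Assign to each $v\in U_N$ a set $D(v)$ of at most $f$ clients. There is $u\in U$ such that, for every $i$ with $u_i<1$, some $v\in U_N$ satisfies $\|u-v\|_1\le2f/N$ and $i\notin D(v)$.

*Proof.* Let $d_i(u)$ be the $\ell_1$-distance from $u$ to $\{v:i\notin D(v)\}$, taken to be infinite if this set is empty. Put
$$\varphi_i(u)=\min\{1,(Nd_i(u)/f-1)_+\}.$$
If $v\in U_N$ is within $f/N$ of $u$, then $\varphi(u)$ is supported on $D(v)$. So $\varphi$ maps $U$ continuously into $U$.

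Let $P(u)_i=(u_i-u_{(f+1)})_+$, where $u_{(f+1)}$ is the $(f+1)$-st largest coordinate. This is a continuous map from $[0,1]^M$ to $U$ that fixes $U$. By Brouwer's theorem, $\varphi\circ P$ has a fixed point $u$. It lies in $U$, so $u=\varphi(u)$. Finally, $u_i<1$ implies $d_i(u)<2f/N$. ∎

Write $\theta(u)=\theta_{\mathbf 1-u}$. Deleting client $i$ alone moves the optimum by at most $1$. The average of the other gradients at $\theta^*$ therefore has norm at most $1$, so $\|\nabla F_i(\theta^*)\|\le M-1$. Consequently $\|\nabla F_i(\theta(u))\|\le M$ on $U$. For $u,v\in U$,
$$\sum_i(1-v_i)\nabla F_i(\theta(u))=\sum_i(u_i-v_i)\nabla F_i(\theta(u)).$$
Since $\sum_i(1-v_i)\ge M/2$, strong convexity gives
$$\|\theta(u)-\theta(v)\|\le2\kappa\|u-v\|_1.\tag{3}$$

**The algorithm.** Set
$$b=\frac\xi{2\kappa},\qquad R_1=3\sqrt\kappa,\qquad N=\Big\lceil\frac{16\kappa f}b\Big\rceil,\qquad N'=\Big\lceil\frac{16NR_1f}b\Big\rceil.$$
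The ball $\mathbb B_1$ of radius $R_1$ around $0$ contains every $\theta(u)$. For each $v\in U_N$, the server stores an estimate $x_v\in\mathbb B_1$ of $\theta(v)$, initially $0$. It interpolates by
$$X(u)=\sum_v\lambda_v(u)x_v,\qquad\lambda_v(u)=\prod_i(1-N|u_i-v_i|)_+.$$
The weights $\lambda_v(u)$ are the law of independent randomized rounding of $u\in U$. They are supported on points of $U_N$ within $\ell_1$-distance $f/N$ of $u$. Coupling the roundings shows that $\|X(u)-X(u')\|\le2NR_1\|u-u'\|_1$.

In each stage, the server broadcasts $X(v)$ for every $v\in U_{N'}$ and applies Lemma A.1 to the silenced sets. It obtains $u\in U$ such that every client with $u_i<1$ has replied at a point $y_i$ with
$$\|y_i-X(u)\|\le4NR_1f/N'\le\delta:=b/4.$$
It then forms
$$g=\frac{\sum_{i:u_i<1}(1-u_i)\nabla F_i(y_i)}{\sum_i(1-u_i)}.$$
If $\|g\|\le b$, it outputs $X(u)$. Otherwise it sets $e=g/\|g\|$ and replaces each $x_v$ by $\Pi_{\mathbb B_1}\big(x_v-\frac b8\lambda_v(u)e\big)$.

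**Correctness.** We have $\|g-\nabla F_{\mathbf 1-u}(X(u))\|\le\delta$. At termination, $\|X(u)-\theta(u)\|\le\kappa(b+\delta)\le\xi$, so the error is at most $1+\xi$.

**Number of rounds.** Suppose $\|g\|>b$. Average (2) over the clients and use $H-\min H\ge\|\nabla H\|^2/2$ for $H=F_{\mathbf 1-u}$. This gives
$$\langle g,X(u)-\theta(u)\rangle\ge\tfrac12(\|g\|-\delta)^2-\tfrac12\delta^2\ge\tfrac b4\|g\|.$$
By (3),
$$\sum_v\lambda_v(u)\langle e,x_v-\theta(v)\rangle\ge\frac b4-\frac{2\kappa f}N\ge\frac b8.$$
Since $\sum_v\lambda_v(u)^2\le1$, the update decreases $\sum_v\|x_v-\theta(v)\|^2$ by at least $b^2/64$. This sum starts at no more than $R_1^2|U_N|$. The total number of rounds is thus at most
$$\big(1+64R_1^2|U_N|/b^2\big)\,|U_{N'}|\le(M\kappa/\xi)^{Cf}.\qquad∎$$

## Appendix B Proofs of lower bounds

In both constructions, unused coordinates carry a common quadratic centered at zero, and we omit them.

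### B.1 Proof of Theorem 6.1

**The instance.** Let
$$\Phi(y_1,y_2,\zeta)=\tfrac12y_1^2+y_2^2+\tfrac12\zeta^2-\tfrac1{10}\sin\zeta\,\big(1-\cos(y_1-y_2)\big).$$
The Hessian of the last term has norm at most $(2+\sqrt2)/10$, so $\frac12I\preceq\nabla^2\Phi\preceq\frac52I$. Put $\Lambda=\sqrt{\kappa/5}$ and $F(y_1,y_2,z)=\Phi(y_1,y_2,z/\Lambda)$. We may take $L=5/2$ and $\mu=1/(2\Lambda^2)$, whose ratio is $\kappa$. Define
$$F_1=F-(M-f)(y_1+2y_2),\qquad F_2=F+(M-f)(y_1+2y_2),$$
and $F_i=F$ for $i\ge3$.

Every $F_\pi$ has the form $F-a(y_1+2y_2)$ with $|a|\le1$, and the values $a=\pm1$ are attained. Its gradient vanishes at $(a,a,0)$. Hence $\theta^*=0$ and $r=\sqrt2$.

**The schedule.** Let $\gamma_t=(1-\epsilon)h_t$, $\tau_t=\sum_{k<t}\gamma_k$ and $a(\tau)=(-1)^{\lfloor\tau\rfloor}$. The adversary always silences the $f-1$ clients $3,\dots,f+1$. It also silences client $2$ if $a(\tau_t)=1$, and client $1$ otherwise.

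The iterates are deterministic, and they are bounded by Theorem 4.1. With $\zeta_t=z_t/\Lambda$, equation (1) gives, for $j=1,2$,
$$y_{j,t+1}=y_{j,t}+\gamma_t\big[j\,(a(\tau_t)-y_{j,t})+\nu_{j,t}\big],\qquad|\nu_{j,t}|\le|\zeta_t|/10+o(1),$$
and
$$\Lambda^2(\zeta_{t+1}-\zeta_t)=\gamma_t\Big[-\zeta_t+\tfrac1{10}\cos\zeta_t\,\big(1-\cos(y_{1,t}-y_{2,t})\big)+o(1)\Big].\tag{4}$$

Let $\bar y_j$ be the continuous $2$-periodic solution of $\dot y=j(a-y)$. It takes values in $[-1,1]$. If $\bar y_1\equiv\bar y_2$, the two equations would force $\bar y_1=a$ almost everywhere, contradicting continuity. Therefore
$$b=\tfrac12\int_0^2\big(1-\cos(\bar y_1-\bar y_2)\big)\,d\tau$$
is a positive universal constant.

Suppose that $|\zeta_t|\le b'=b/40$ for all large $t$. The sequence $\bar y_j(\tau_t)$ satisfies the recursion for $y_{j,t}$ with $\nu_{j,t}=0$, up to a local error. That error is $O(\gamma_t^2)$, except in one step per unit of $\tau$, where it is $O(\gamma_t)$. The recursion eventually contracts by the factor $1-j\gamma_t$, and $\gamma_t\to0$. Hence
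$$\limsup_t|y_{j,t}-\bar y_j(\tau_t)|\le b'/10.$$
For large $t$, the bracket in (4) is then at least
$$\tfrac1{10}\big(1-\cos(\bar y_1(\tau_t)-\bar y_2(\tau_t))\big)-2b'.$$
Summing (4) gives $\Lambda^2\zeta_t\ge(b/20-o(1))\tau_t\to\infty$, a contradiction. Thus $\limsup_t|z_t|\ge b'\Lambda=(b'/\sqrt{10})\sqrt\kappa\,r$. ∎

### B.2 Proof of Theorem 6.2

Fix a $2$-Lipschitz map $\Gamma:[0,1]^n\to[0,1]^n$, and set $\alpha=18n$.

**Labels.** For $y=(y_0,\dots,y_n)\in\mathbb R^{n+1}$, let $\tilde x_j=\frac12+\alpha(y_j-y_0)$ for $1\le j\le n$. Let $x(y)$ be the projection of $\tilde x$ onto $[0,1]^n$. With the convention $\Gamma_0\equiv\frac12$, define the scores
$$w_j(y)=\Gamma_j(x(y))-\alpha y_j,\qquad j=0,\dots,n.$$
Each score is $5\alpha$-Lipschitz in $\ell_\infty$, and hence in $\ell_2$. Let $J(y)$ be the smallest index with maximal score, and put
$$Z=\{y:\max_jw_j(y)-\min_jw_j(y)\le\delta\},\qquad A_j=\{y\notin Z:J(y)=j\}.$$
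One query to $\Gamma$ determines $J(y)$ and whether $y\in Z$. Moreover, $w_j-w_0=\Gamma_j(x(y))-\tilde x_j$, and projection only moves $\tilde x_j$ closer to $\Gamma_j(x(y))$. So if $y\in Z$, then $\|\Gamma(x(y))-x(y)\|_\infty\le\delta$.

**Lemma B.1.** Let $Y=\{y\in[0,2]^{n+1}:\max_jy_j\ge2/\alpha\}$. There are smooth functions $\psi_0,\dots,\psi_n$ on $\mathbb R^{n+1}$ such that:

1. $\psi_j$ vanishes on a neighborhood of $A_j$;
2. $\sum_jy_j\psi_j(y)=1$ on $Y$;
3. $\|\nabla^m\psi_j\|\le n^{O(1)}\delta^{-m}$ for $m=0,1,2$.

*Proof.* Put $\tau=\delta/(10\alpha)$. Given $y\in Y$, let $j$ minimize $w_j(y)$. Comparing $w_j(y)$ with the score of the largest coordinate gives
$$y_j\ge\max_ly_l-1/\alpha\ge1/\alpha.$$
If $\|y'-y\|\le\tau$ and $J(y')=j$, then $w_j(y')-w_l(y')\le10\alpha\tau=\delta$ for every $l$, so $y'\in Z$. Hence $\operatorname{dist}(y,A_j)\ge\tau$.

For each $l$, convolve $\min\{1,(4\operatorname{dist}(\cdot,A_l)/\tau-2)_+\}$ with a smooth product probability kernel whose factors have half-width $\tau/(4\sqrt{n+1})$. Call the result $\phi_l$. It takes values in $[0,1]$, vanishes within distance $\tau/4$ of $A_l$, and equals $1$ at distance at least $\tau$ from $A_l$. It also satisfies the bounds in item 3. By the previous paragraph, $\sum_ly_l\phi_l(y)\ge1/\alpha$ on $Y$.

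Fix smooth functions $\chi,\omega$ on $\mathbb R$, bounded together with their first two derivatives, such that $\chi(t)=t$ on $[0,2]$ and $\omega(t)=1/t$ for $t\ge1$. Then
$$\psi_j(y)=\alpha\,\phi_j(y)\,\omega\Big(\alpha\sum_l\chi(y_l)\phi_l(y)\Big)$$
has all three properties. ∎

**The two instances.** Let $k=\lfloor f/n\rfloor\ge f/(2n)$. Choose disjoint groups of clients $I_1,\dots,I_n$ of size $k$ and $I_0$ of size $f-(n-1)k\ge k$. Call these $f+k\le M$ clients *special*. Let $b=\pm\delta/n^{C_1}$, and for $i\in I_j$ set
$$\Phi_i(y,\zeta)=\tfrac12\big(\|y\|^2+\zeta^2\big)-\frac f{|I_j|}\Big[y_j+b\,\delta\,\psi_j(y)\sin\frac{\zeta-b}\delta\Big].$$
For the other clients, set $\Phi_i=\frac\epsilon2(\|y\|^2+\zeta^2)$.

Since $f/|I_j|\le2n$, Lemma B.1 shows that the subtracted term has Hessian norm at most $n^{O(1)}|b|/\delta$. For a large universal $C_1$, this is at most $1/2$. Hence $\epsilon I\preceq\nabla^2\Phi_i\preceq\frac32I$ for all $i$.

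Let $\Lambda=\sqrt{2\epsilon\kappa/3}$, which is at least $1$ by the hypothesis on $\rho$. Define $F_i(y,z)=\Phi_i(y,z/\Lambda)$. We may take $L=3/2$ and $\mu=\epsilon/\Lambda^2$, whose ratio is $\kappa$.

**The static radius.** Fix $q\in\mathcal Q$, and let $\bar q_j$ be its average over $I_j$. Put
$$m=\sum_{i\text{ special}}q_i+\epsilon\sum_{i\text{ other}}q_i\in[f/2,3f],\qquad a_j=\frac{f\bar q_j}m\in[0,2].$$
The special clients retain total mass at least $k$, so $\max_j\bar q_j\ge k/(f+k)\ge1/(3n)$. Thus $\max_ja_j\ge1/(9n)$, which means $a\in Y$. Now
$$\frac1m\sum_iq_i\Phi_i=\tfrac12\big(\|y\|^2+\zeta^2\big)-\langle a,y\rangle-b\,\delta\sin\frac{\zeta-b}\delta\sum_ja_j\psi_j(y).$$
At $(y,\zeta)=(a,b)$, the $y$-gradient vanishes because the sine does. The $\zeta$-derivative is $b-b\sum_ja_j\psi_j(a)=0$. Therefore
$$\theta_q=(a,\Lambda b)\qquad\text{for every }q\in\mathcal Q.$$
This includes $q=\mathbf 1$. The static radius is thus at most $r=2\sqrt{n+1}$, and $\|\theta^*\|\le r+\Lambda\le2\sqrt\kappa\,r$. The minimizers for the two signs of $b$ are $2\Lambda|b|$ apart, which exceeds $2\rho r$ when $C$ is large enough.

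**The adversary and the reduction.** When $(y,z)$ is broadcast, the adversary keeps $k$ fixed members of $I_{J(y)}$ and silences the other $f$ special clients. If $y\notin Z$, then $\psi_{J(y)}$ vanishes near $y$. The replies then depend only on $(y,z)$ and $J(y)$. In particular, they do not depend on the sign of $b$.

Take a $T$-round algorithm with ratio $\rho$. Using one query to $\Gamma$ per round, we can simulate it on both instances at once until it first broadcasts a point with $y\in Z$. At that moment we output $x(y)$, a $\delta$-approximate fixed point.

If no such broadcast occurs, the algorithm has the same output on both instances and fails on at least one of them. This event therefore has probability at most $\frac14+\frac14$. So for every $\Gamma$, the simulation succeeds with probability at least $1/2$ using at most $T$ queries. Hence $T\ge Q(n,\delta)$. ∎
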